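\documentclass[a4paper]{article}
\usepackage{mathtools,amssymb,amsthm,booktabs}
\newcommand{\E}{\mathbb{E}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\eps}{\varepsilon}
\newcommand{\roc}{\mathrm{ROC}}
\newcommand{\sgn}{\operatorname{sgn}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\begin{document}
\title{On the Near Instance Optimality\\ of Tree-based Similarity Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A similarity function is judged by how well it ranks pairs with equal labels
above pairs with different labels. Cl\'emen\c{c}on and Vogel \cite{CV19} proposed
to learn such a function from $n$ labeled points with the {\sc Similarity TreeRank}
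algorithm, and bounded the sup norm error of its ROC curve by
$\exp(-\lambda\sqrt{\log n})$. We show that, up to logarithmic factors, the error
is at most $\omega_P(\sqrt{V/n})+V/n$, where $V$ is the VC dimension of the
splitting class and $\omega_P$ is an explicit modulus of the data distribution $P$.
Conversely, around every $P$ and for some class of dimension at most $V$, every
learner has an error of order at least $\omega_P(\sqrt{V/n})$. The upper bound holds
at all depths beyond $9\log n$, needs no smoothness, and extends to misspecified or
inexact splits. The resulting rates can be as fast as $1/n$. In particular, with $K$
classes and a posterior vector of bounded density, the algorithm attains the rate
$(V/n)^{K/(K+1)}$ up to logarithms, and this exponent is optimal.

\noindent{\bf Keywords:} Similarity Learning $\cdot$ Ranking Trees $\cdot$ Fast Rates
$\cdot$ Local Minimax Bounds $\cdot$ $U$-processes.
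\end{abstract}

\section{Introduction}
Verification and retrieval systems decide whether two observations match by
comparing their similarity with a threshold. The threshold depends on the use, so
one wants a similarity whose ROC curve is close to the optimal one at every false
positive rate. Vogel, Bellet and Cl\'emen\c{c}on \cite{VBC18} studied a single
false positive rate. For a constrained empirical maximizer they obtained the rate
$n^{-1/2}$, and the rate $n^{-(2+a)/4}$ under a noise condition of exponent
$a\in[0,1]$. To learn the whole curve, Cl\'emen\c{c}on and Vogel \cite{CV19} adapted
the {\sc TreeRank} algorithm of \cite{CV09} to pairs. Their main theorem gives the
sup norm rate $\exp(-\lambda\sqrt{\log n})$, slower than any power of $n$, for a tree
of depth about $\sqrt{\log n}$. For independent observations with binary labels,
polynomial rates are known for other methods, namely overlaid classifiers
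\cite{CV10} and plug-in rules \cite{CR11}. Both works treat ranking as a family of
cost-sensitive classification problems, as we do. It is also known from \cite{CLV08}
that the small variance of a Hoeffding projection can give rates close to $1/n$ to
the minimizer of a single pairwise risk, see \cite{TCGE26} for a recent example.
These works leave open whether a greedy tree can enjoy such rates over the entire
ROC curve, and what the best rate is for a given multi-class distribution.

This paper answers both questions, up to logarithmic factors. We attach to each
distribution $P$ a modulus $\omega_P$, which measures how far a small change in the
law of the labels can push pairs across a threshold. Theorem~\ref{thm:upper} bounds
the error of {\sc Similarity TreeRank} by this modulus, under weaker assumptions than
those of \cite{CV19}. Theorem~\ref{thm:local} shows that no learner does substantially
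better in a shrinking neighborhood of $P$. The algorithm, which has no knowledge
of $P$, therefore adapts to the difficulty of each distribution. The idea of measuring
difficulty by a modulus comes from \cite{DL91}, and an instance-wise version for
stochastic optimization can be found in \cite{ZCDL16}.

Section~\ref{sec:background} fixes the setting and describes the algorithm.
Section~\ref{sec:main} contains the two theorems, and Section~\ref{sec:examples}
derives explicit rates from them. Two technical lemmas are proved in the Appendix.

\section{Background and Preliminaries}\label{sec:background}
Logarithms are natural, $z_+=\max(z,0)$, and $\I$ denotes an indicator. Unless
stated otherwise, $C$ is a universal constant that may change from line to line. As
usual, the suprema and data-dependent choices below are assumed to be measurable.

\subsection{ROC Curves and Cost-Sensitive Regret}
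Let $(X,Y)$ have law $P$ on $\X\times\{1,\ldots,K\}$, with marginal $\mu$ and
posterior probabilities $\eta_k(x)=\p\{Y=k\mid X=x\}$. Let $(X',Y')$ be an
independent copy, and set
\[
Z=\I\{Y=Y'\},\qquad \eta(x,x')=\sum_k\eta_k(x)\eta_k(x'),\qquad p=\E Z.
\]
We assume $0<p<1$. Integrals over $\X^2$ are taken with respect to $M=\mu\otimes\mu$,
and $M[f]=\int f\,dM$. A test $\phi:\X^2\to[0,1]$ has true and false positive rates
\[
F_+(\phi)=M[\eta\phi]/p,\qquad F_-(\phi)=M[(1-\eta)\phi]/(1-p).
\]
The \emph{threshold tests} of a similarity function $s$ are the tests
$\I\{s>c\}+\gamma\I\{s=c\}$ with $\gamma\in[0,1]$. For $\alpha\in(0,1)$,
$\roc_s(\alpha)$ is the supremum of $F_+(\phi)$ over the threshold tests with
$F_-(\phi)=\alpha$. By the Neyman--Pearson lemma, $\roc^*(\alpha)=\roc_\eta(\alpha)$
is the maximum over all tests of level $\alpha$. The error of $s$ is
\[
D_\infty(s)=\sup_{0<\alpha<1}\{\roc^*(\alpha)-\roc_s(\alpha)\}.
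\]
The \emph{regret} of a test at the threshold $t\in[0,1]$ is
\begin{align}
\cE_t(\phi)&=M[(\eta-t)_+(1-\phi)+(t-\eta)_+\phi]\notag\\
&=M[(\eta-t)_+]-(1-t)pF_+(\phi)+t(1-p)F_-(\phi).\label{eq:regret}
\end{align}

\begin{lemma}\label{lem:roc}
(i) If $F_-(\phi)=\alpha\in(0,1)$, then for every $u\in[0,1]$,
\[
\roc^*(\alpha)-F_+(\phi)\le\kappa(\alpha)\,\cE_u(\phi),\quad\text{where }
\kappa(\alpha)=\frac1p+\frac{\roc^*(\alpha)}{(1-p)\alpha}.
\]
(ii) For every $s$ and $t\in[0,1]$, we have $\inf_\phi\cE_t(\phi)\le pD_\infty(s)$,
the infimum being over the threshold tests of $s$.
\end{lemma}
\begin{proof}
(i) Let $\phi^*$ be optimal at level $\alpha$, and write $\beta^*=F_+(\phi^*)$ and
$\beta=F_+(\phi)$. Choose $\lambda\in[0,1]$ such that
$p(\lambda\beta^*-\beta)=(1-p)(1-\lambda)\alpha$, and call this common value $z$.
By \eqref{eq:regret}, $z=\cE_u(\phi)-\cE_u(\lambda\phi^*)\le\cE_u(\phi)$. Moreover,
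$\beta^*-\beta=(\lambda\beta^*-\beta)+(1-\lambda)\beta^*=\kappa(\alpha)z$.

(ii) For $0<\gamma<1$, the test $(1-\gamma)\I\{\eta>t\}+\gamma/2$ has regret at most
$\gamma$ and a level in $(0,1)$. Comparing it with the threshold tests of the same
level in \eqref{eq:regret} gives $\inf_\phi\cE_t(\phi)\le\gamma+pD_\infty(s)$.
Let $\gamma\to0$.
\end{proof}

\subsection{The Similarity TreeRank Algorithm}
The data are $n$ independent copies $(X_i,Y_i)$ of $(X,Y)$. For a symmetric function
$f$ on $\X^2$, put
\[
U_n(f,t)=\binom n2^{-1}\sum_{i<j}\big(\I\{Y_i=Y_j\}-t\big)f(X_i,X_j).
\]
\begin{center}\fbox{\begin{minipage}{11.3cm}\small
\begin{center}{\sc Similarity TreeRank} \cite{CV19}\end{center}
{\bf Input.} A class $\A$ of symmetric subsets of $\X^2$, a depth $D$, and an
optimization tolerance $\xi\ge0$.
\begin{enumerate}
\item Start from the root cell $\X^2$.
\item For each cell $\cC$ of depth less than $D$, let $t_\cC$ be the proportion of
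pairs with equal labels among the training pairs in $\cC$ (zero if $\cC$ contains no
training pair). Choose $A_\cC\in\A$ with
\[
U_n(\I_{\cC\cap A_\cC},t_\cC)\ge\sup_{A\in\A}U_n(\I_{\cC\cap A},t_\cC)-\xi.
\]
The left child of $\cC$ is $\cC\cap A_\cC$ and the right child is $\cC\setminus A_\cC$.
\item Output the function $s_D$ that takes the values $2^D,\ldots,1$ on the leaves,
from left to right.
\end{enumerate}
\end{minipage}}\end{center}
With $\xi=0$, this is the splitting criterion of \cite{CV19}. Indeed, let $N_+$ and
$N_-$ count the training pairs with equal and with different labels. Their criterion
for $\cC'\subset\cC$ is proportional to
\[
N_-(\cC)N_+(\cC')-N_+(\cC)N_-(\cC')=(N_++N_-)(\cC)\tbinom n2U_n(\I_{\cC'},t_\cC).
\]
The candidate subsets are the traces $\cC\cap A$, as in the {\sc Symmetric LeafRank}
procedure of \cite{CV19}.\footnote{The pseudo-code of \cite{CV19} maximizes over the
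members of $\A$ contained in $\cC$. This is the same rule when the traces belong to
$\A$. Otherwise traces must be meant: if $\A$ consists of the level sets of $\eta$, a
proper right child contains no nonempty member of $\A$ and could never be split.}

\section{An Instance-Wise Analysis of Similarity Trees}\label{sec:main}
We first define the modulus, then prove the upper bound, and then its converse.

\subsection{A Modulus for Similarity Learning}
Let $T$ be uniform on $[0,1)$ and independent of the other variables. A
\emph{perturbation} of $P$ is a function $g(x,\tau,k)$ such that
$\sum_k\eta_k(x)g(x,\tau,k)=0$ for all $(x,\tau)$. Write $\|g\|^2=\E g(X,T,Y)^2$, and
let $\cG_P(\eps)$ be the set of perturbations with $|g|\le1/2$ and $\|g\|\le\eps$.

For $g\in\cG_P(\eps)$, let $P_g$ be the distribution with feature $(X,T)$ and
posterior probabilities $\eta_k(x)(1+g(x,\tau,k))$. Thus $P_0$ is $P$ with one
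irrelevant feature appended, and $\chi^2(P_g,P_0)\le\eps^2$. Perturbing the first
member of a pair shifts $\eta(x,x')$ by
\[
\Delta_g(x,\tau,x')=\sum_k\eta_k(x)\,g(x,\tau,k)\,\eta_k(x').
\]
Note that $|\Delta_g(X,T,X')|\le\E[\,|g|\mid X,T]$. We define
\begin{equation}\label{eq:omega}
\omega_P(\eps)=\sup_{t\in[0,1]}\ \sup_{g\in\cG_P(\eps)}
\E\Big(|\Delta_g(X,T,X')|-|\eta(X,X')-t|\Big)_+
\end{equation}
and $\Omega_P(\eps)=\omega_P(\eps)+\eps^2$. Both functions are nondecreasing. The
following properties are proved in the Appendix.

\begin{lemma}\label{lem:omega}
Let $\eps>0$.
\begin{itemize}
\item[(i)] For $\lambda\ge1$, $\omega_P(\lambda\eps)\le\lambda^2\omega_P(\eps)$.
The same holds for $\Omega_P$.
\item[(ii)] Every perturbation with $\|g\|\le\eps$, bounded or not, satisfies
$\E(|\Delta_g|-|\eta-t|)_+\le8\,\Omega_P(\eps)$ for all $t\in[0,1]$.
\item[(iii)] If $g\in\cG_P(\eps)$, then $\Omega_{P_g}(\eps)\le C\,\Omega_P(\eps)$.
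\end{itemize}
\end{lemma}

By (i), $\omega_P(\eps)\ge\omega_P(1)\eps^2$ for $\eps\le1$. Hence $\omega_P$ and
$\Omega_P$ have the same order unless $\omega_P(1)=0$, that is, unless every
$\Delta_g$ vanishes almost surely. This is excluded, for instance, when all $\eta_k$ are
positive and $\p\{\eta_k(X)\ne\eta_l(X)\}>0$ for some $k,l$: take $g=\eta_l/2$ on
label $k$, $g=-\eta_k/2$ on label $l$, and $g=0$ on the other labels.

\subsection{Generalization Ability - An Oracle Inequality}
The upper bound involves the following conditions:
\begin{itemize}
\item[(A1)] the class $\A$ has VC dimension at most $V$, with $1\le V<\infty$;
\item[(A2)] $\roc^*(\alpha)\le B\alpha$ for all $\alpha\in(0,1)$.
\end{itemize}
The bias of the splitting class is measured by
$b=\sup_{t\in[0,1]}\inf_{A\in\A}\cE_t(\I_A)$. The assumptions of \cite{CV19} include
(A1), a bounded derivative for $\roc^*$ (which gives (A2), the curve starting at the
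origin), and the presence of all level sets of $\eta$ in $\A$ (which gives $b=0$).
We do not need their other assumptions, namely a bounded feature space, a twice
differentiable $\roc^*$ and an intersection stable class.

\begin{theorem}\label{thm:upper}
Assume (A1). Let $n\ge3$, $\delta\in(0,1)$ and
$\eps_n^2=(V\log^2n+\log(1/\delta))/n$. With probability at least $1-\delta$,
simultaneously for all $D\ge1$ and $\alpha\in(0,1)$,
\[
\roc^*(\alpha)-\roc_{s_D}(\alpha)\le
\kappa(\alpha)\Big[C\log n\,\big(\Omega_P(\eps_n)+b+\xi\big)+e^{-D/9}\Big].
\]
In particular, if (A2) holds and $b=\xi=0$, then for all $D\ge9\log n$,
\[
D_\infty(s_D)\le C\Big(\frac1p+\frac B{1-p}\Big)\,\Omega_P(\eps_n)\log n.
\]
\end{theorem}

\begin{proof}
Set $J=\lceil9\log n\rceil$. Let $\mathcal F$ consist of the functions $\I_\cC$ and
$\I_\cC(\I_A-\I_{A'})$, where $A,A'\in\A$ and $\cC$ is an intersection of at most $J$
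members of $\A$ or complements of members. The only probabilistic ingredient is the
next lemma, proved in the Appendix.

\begin{lemma}\label{lem:U}
With probability at least $1-\delta$, for all $f\in\mathcal F$ and $t\in[0,1]$,
\[
\big|U_n(f,t)-M[(\eta-t)f]\big|\le\tfrac13M\big[|\eta-t|\,|f|\big]+r,
\quad\text{where } r=C\,\Omega_P(\eps_n).
\]
\end{lemma}

We work on this event and put $\zeta=2b+\frac32(r+\xi)$.

\medskip\noindent{\bf Step 1: splits are balanced and accurate.}
Let $\cC$ be a cell of depth less than $\min(D,J)$, and write $t=t_\cC$,
$G^+=\int_\cC(\eta-t)_+$ and $G^-=\int_\cC(t-\eta)_+$. Since $U_n(\I_\cC,t)=0$,
Lemma~\ref{lem:U} gives $|G^+-G^-|\le\frac13(G^++G^-)+r$. Hence
\begin{equation}\label{eq:balance}
G^+\le2G^-+\zeta,\qquad G^-\le2G^++\zeta.
\end{equation}
For $A\in\A$, let $R(A)=\int_{\cC\cap A}(t-\eta)_++\int_{\cC\setminus A}(\eta-t)_+$,
which is at most $\cE_t(\I_A)$. The function $f=\I_\cC(\I_A-\I_{A_\cC})$ satisfies
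$U_n(f,t)\le\xi$ and
\[
M[(\eta-t)f]=R(A_\cC)-R(A),\qquad M[|\eta-t||f|]\le R(A_\cC)+R(A).
\]
Lemma~\ref{lem:U} yields $R(A_\cC)\le2R(A)+\frac32(r+\xi)$. Taking the infimum over $A$,
\begin{equation}\label{eq:split}
\int_{\cC\cap A_\cC}(t-\eta)_++\int_{\cC\setminus A_\cC}(\eta-t)_+\le\zeta.
\end{equation}

\noindent{\bf Step 2: cells become pure at a geometric rate.}
Define the impurity $I(\cC)=\min_{u\in[0,1]}\int_\cC|\eta-u|$. It is monotone under
inclusion and at most $M(\cC)$. We claim that each child $\cC'$ of a cell $\cC$ as in
Step 1 satisfies
\begin{equation}\label{eq:dichotomy}
M(\cC')\le\tfrac34M(\cC)\qquad\text{or}\qquad
I(\cC')-7\zeta\le\tfrac56\big(I(\cC)-7\zeta\big).
\end{equation}
Suppose that the first inequality fails, so that the sibling $\cC''$ has mass less
than $M(\cC)/4$. We treat the case where $\cC'$ is the left child. The other case is
symmetric, with $G^+$ in place of $G^-$.

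Let $v$ be a median of $\eta$ on $\cC$. Then $I(\cC)=\int_\cC|\eta-v|$ and
$(t-v)_+M(\cC)/2\le G^-$. By \eqref{eq:split},
\[
\int_{\cC''}|\eta-v|\ge\int_{\cC''}(t-\eta)_+-(t-v)_+M(\cC'')
\ge G^--\zeta-\tfrac12G^-.
\]
By \eqref{eq:balance}, $I(\cC)\le G^++G^-\le3G^-+\zeta$. Therefore
\[
I(\cC')\le I(\cC)-\int_{\cC''}|\eta-v|\le I(\cC)-\tfrac12G^-+\zeta
\le\tfrac56I(\cC)+\tfrac76\zeta,
\]
which proves \eqref{eq:dichotomy}.

Set $d=\min(D,J)$. Along a branch of length $d$, either the first alternative
occurs at least $7d/18$ times or the second occurs at least $11d/18$ times. Both
$(3/4)^{7/2}$ and $(5/6)^{11/2}$ are less than $1/e$. Thus every cell of depth $d$
satisfies
\begin{equation}\label{eq:pure}
I(\cC)\le7\zeta+e^{-d/9}.
\end{equation}

\noindent{\bf Step 3: a threshold test pays for one branch only.}
We add up regrets along a branch, as is done in the analysis of tree reductions
\cite{BLR09}. Let $\phi$ be a threshold test of $s_D$. There is a leaf such that
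$\phi=1$ on all leaves to its left and $\phi=0$ on all leaves to its right. Let
$\cC_0\supset\cC_1\supset\cdots$ be the branch leading to it, and put $t_i=t_{\cC_i}$.

We build nested intervals, starting from $[t_0^-,t_0^+]=[0,1]$. As long as $i<d$ and
$t_i\in[t_i^-,t_i^+]$, the next interval is $[t_i,t_i^+]$ if the branch turns left at
$\cC_i$, and $[t_i^-,t_i]$ if it turns right. Let $j\le d$ be the index at which the
construction stops. The endpoint $t_j^-$ is $0$ or the threshold of an earlier left
turn, and $t_j^+$ is $1$ or the threshold of an earlier right turn. So
\eqref{eq:split} gives
\begin{equation}\label{eq:window}
\int_{\cC_j}(t_j^--\eta)_+\le\zeta,\qquad\int_{\cC_j}(\eta-t_j^+)_+\le\zeta.
\end{equation}
We claim that some $u\in[t_j^-,t_j^+]$ satisfies
\begin{equation}\label{eq:last}
\int_{\cC_j}|\eta-u|\le8\zeta+e^{-d/9}.
\end{equation}
If $j=d$, project a minimizer in the definition of $I(\cC_j)$ onto the interval. By
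\eqref{eq:window}, this increases the integral by at most $\zeta$, and
\eqref{eq:pure} applies. If $j<d$ and $t_j>t_j^+$, then on $\cC_j$ we have
$G^+\le\zeta$ by \eqref{eq:window}, hence $G^-\le3\zeta$ by \eqref{eq:balance}. The
choice $u=t_j^+$ gives an integral of at most $\zeta+G^-\le4\zeta$. The case
$t_j<t_j^-$ is symmetric.

Now consider $\cE_u(\phi)$. If the branch turns left at $\cC_i$, with $i<j$, then
$u\ge t_i$ and $\phi=0$ on the right child $\cC_i\setminus\cC_{i+1}$. This set
contributes
\[
\int_{\cC_i\setminus\cC_{i+1}}(\eta-u)_+\le
\int_{\cC_i\setminus\cC_{i+1}}(\eta-t_i)_+\le\zeta.
\]
At a right turn, $u\le t_i$ and $\phi=1$ on the left child, and the same bound
holds. The contribution of $\cC_j$ is bounded by \eqref{eq:last}. Altogether,
\[
\cE_u(\phi)\le(J+8)\zeta+e^{-D/9}+1/n.
\]
Since $1/n\le\Omega_P(\eps_n)$, Lemma~\ref{lem:roc}(i) completes the proof.
\end{proof}

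Replacing $\delta$ by $\delta/n^2$ makes the bound simultaneous in $n$. At the depth
$D\sim\sqrt{\log n}$ used in \cite{CV19}, the term $e^{-D/9}$ dominates and one
recovers their rate. Beyond depth $9\log n$, the bound does not deteriorate, however
far the tree is grown. This agrees with the experiments of \cite{CV19}, where
unnecessarily deep trees performed well.

\subsection{Optimality - A Local Minimax Bound}
Fix $P$ and integers $3\le V\le n$, and let $\eps=\sqrt{V/n}$. For a class $\A$ of
symmetric subsets of $(\X\times[0,1))^2$, let $\mathcal N(P,\A)$ be the set of
distributions $Q=P_g$, $g\in\cG_P(\eps)$, whose pairwise posterior $\eta^Q$ has all
its level sets $\{\eta^Q\ge t\}$ in $\A$. These distributions lie within
$\chi^2$-divergence $V/n$ of $P_0$. Under $\E_Q$, both the sample and the error
$D_\infty$ refer to $Q$.

\begin{theorem}\label{thm:local}
Let $P$ be any distribution with $\eta\le\bar\eta<1$.
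\begin{itemize}
\item[(i)] For every $\A$ of VC dimension at most $V$, {\sc Similarity TreeRank} with
$\xi=0$ and $D\ge9\log n$ satisfies
\[
\sup_{Q\in\mathcal N(P,\A)}\E_QD_\infty(s_D)\le
\frac{C\log^3n}{p(1-\bar\eta)}\Big(\omega_P\big(\sqrt{V/n}\big)+\frac Vn\Big).
\]
\item[(ii)] There is a class $\A$ of VC dimension at most $V$, with
$P_0\in\mathcal N(P,\A)$, such that every learner $\hat s$, even one that knows $P$
and $\A$, satisfies
\[
\sup_{Q\in\mathcal N(P,\A)}\E_QD_\infty(\hat s)\ge
\frac1{700\,p}\,\omega_P\big(\sqrt{V/n}\big).
\]
\end{itemize}
\end{theorem}

\begin{proof}
(i) The bound $\eta\le\bar\eta$ gives (A2) with
$B=(1-p)\bar\eta/(p(1-\bar\eta))$, so that $1/p+B/(1-p)=1/(p(1-\bar\eta))$. Since
$1+g\ge1/2$ and $1-\eta(x,x')=\sum_{k\ne l}\eta_k(x)\eta_l(x')$, we have
$\eta^Q\ge\eta/4$ and $1-\eta^Q\ge(1-\eta)/4$. The corresponding factor for $Q$ is
therefore at most $16/(p(1-\bar\eta))$.

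Apply Theorem~\ref{thm:upper} to $Q$ with $\delta=1/n$. Then
$\eps_n^2\le2\eps^2\log^2n$, and Lemma~\ref{lem:omega}(i) and (iii) give
$\Omega_Q(\eps_n)\le C\,\Omega_P(\eps)\log^2n$. The exceptional event contributes at
most $1/n$ to the expectation.

\medskip
(ii) We use Assouad's method \cite{Tsy09}. The construction pairs the points so that
a wrong guess is costly wherever the similarity function is thresholded.

Choose $t$ and $g\in\cG_P(\eps)$ such that
$\Gamma(x,\tau,x')=(|\Delta_g|-|\eta-t|)_+$ has mean at least $0.95\,\omega_P(\eps)$.
Let $m=\lfloor V/3\rfloor$, so that $V\le5m$. By cutting $[0,1)$ into intervals,
identify $T$ with a pair $(T_0,S)$ of independent variables, where $T_0$ is uniform and
\[
\p\{S=0\}=\frac{79}{80},\qquad
\p\{S=i\}=\p\{S=-i\}=\frac1{160m}\quad(1\le i\le m).
\]
For $\sigma\in\{-1,1\}^m$, let $g_\sigma=\pm\sigma_ig(X,T_0,Y)$ on $\{S=\pm i\}$, and
$g_\sigma=0$ on $\{S=0\}$. Then $g_\sigma\in\cG_P(\eps)$. Under
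$Q_\sigma=P_{g_\sigma}$, the law of $(X,Y)$ is still $P$, so $p$ is unchanged.

Let $\A$ consist of the level sets for $P_0$ and for all the $Q_\sigma$. It is a union
of $2^m+1$ chains. On $V+1$ points it therefore induces at most
$(2^m+1)(V+2)<2^{V+1}$ subsets, and its VC dimension is at most $V$.

If $\sigma$ and $\sigma'$ differ in one coordinate, then
\[
\mathrm{KL}(Q_\sigma^{\otimes n},Q_{\sigma'}^{\otimes n})
\le n\chi^2(Q_\sigma,Q_{\sigma'})\le\frac{8n\eps^2}{80m}\le\frac12.
\]
By Pinsker's inequality, the total variation distance is at most $1/2$. Hence, when
$\sigma$ is uniform, any guess of $\sigma_i$ based on the sample is wrong with
probability at least $1/4$.

Fix $i$ and $(x,\tau,x',\tau')$ with $\Gamma(x,\tau,x')>0$, and consider the two pairs
\[
z_\pm=\big((x,\tau,\pm i),\,(x',\tau',0)\big).
\]
Their second member is not perturbed, so
$\eta^{Q_\sigma}(z_\pm)=\eta(x,x')\pm\sigma_i\Delta_g$. One of these values is at
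least $t+\Gamma$ and the other is at most $t-\Gamma$. Call the corresponding pairs
$z_{\rm hi}$ and $z_{\rm lo}$. With the convention $\sgn0=1$, define the guess
\[
\hat\sigma_i=\sgn(\Delta_g)\,\sgn\big(\hat s(z_+)-\hat s(z_-)\big).
\]
If $\hat\sigma_i\ne\sigma_i$, then $\hat s(z_{\rm hi})\le\hat s(z_{\rm lo})$, so every
threshold test of $\hat s$ has $\phi(z_{\rm hi})\le\phi(z_{\rm lo})$. The integrand of
$\cE_t(\phi)$ under $Q_\sigma$, summed over the two pairs, is then at least
$\Gamma(1-\phi(z_{\rm hi}))+\Gamma\phi(z_{\rm lo})\ge\Gamma$. Integrating over
$(x,\tau,x',\tau')$ and using Lemma~\ref{lem:roc}(ii), we get
\[
pD_\infty(\hat s)\ge\frac{79}{80}\cdot\frac1{160m}\sum_{i=1}^m
\int\Gamma\,\I\{\hat\sigma_i\ne\sigma_i\}\,\mu(dx)\,d\tau\,\mu(dx')\,d\tau'.
\]
By Fubini's theorem, the mean of the right-hand side over $\sigma$ and the sample is
at least $79\,\E\Gamma/51200\ge\omega_P(\eps)/700$.
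\end{proof}

\section{Illustrative Examples}\label{sec:examples}
We now evaluate the modulus. The centered posterior vector
$w(x)=(\eta_k(x)-1/K)_{k\le K}$ lies in the unit ball of the $(K-1)$-dimensional space
$H=\{v\in\mathbb R^K:\sum_kv_k=0\}$, and
\[
\eta(x,x')=1/K+\langle w(x),w(x')\rangle.
\]
We say that $P$ has \emph{conditional margin exponent} $a\in[0,1]$ if, for almost
every $x$,
\begin{equation}\label{eq:margin}
\p\{|\eta(x,X')-t|\le h\}\le Lh^a\quad\text{for all }t\in[0,1],\ h>0.
\end{equation}
In this section, constants may depend on $K$, $a$ and the constants in the stated
conditions, but not on $\eps$, $n$ or $V$.

\begin{proposition}\label{prop:rates}
For $\eps\le1$, the modulus obeys the bounds of Table~\ref{tab:rates}. Consequently,
under (A1), (A2) and $b=\xi=0$, with $V\le n$ and $D\ge9\log n$, the error
$\E D_\infty(s_D)$ is at most $C(1/p+B/(1-p))\log^3n$ times the rate in the last
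column. In rows (a), (c) and (d), no learner achieves a rate of smaller order uniformly
over the distributions and classes that satisfy these conditions.
\end{proposition}

\begin{table}[ht]\centering\small
\begin{tabular}{llll}\toprule
&Condition on $P$&$\omega_P(\eps)\le$&Rate\\\midrule
(a)&none&$\eps$&$(V/n)^{1/2}$\\
(b)&$\eta(X,X')$ has density at most $L$&$C\eps^{4/3}$&$(V/n)^{2/3}$\\
(c)&conditional margin exponent $a$&$L\eps^{1+a}$&$(V/n)^{(1+a)/2}$\\
(d)&$w(X)$ has density at most $L$ on $H$&$C\eps^{2K/(K+1)}$&$(V/n)^{K/(K+1)}$\\
(e)&as in (d), and $|w(X)|\ge\rho_0>0$&$C\eps^2$&$V/n$\\\bottomrule
\end{tabular}
\caption{Sup norm rates of {\sc Similarity TreeRank}, up to logarithms.}
\label{tab:rates}
\end{table}

\begin{proof}
{\bf Upper bounds.} For $g\in\cG_P(\eps)$, let $\gamma=\E[g^2\mid X,T]^{1/2}$. Then
$\E\gamma^2\le\eps^2$ and $|\Delta_g|\le\gamma$, so the expectation in
\eqref{eq:omega} is at most
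\[
\Psi=\E\big[\gamma\,\I\{|\eta(X,X')-t|\le\gamma\}\big].
\]
This gives (a). For (b), separating the cases $\gamma\le h$ and $\gamma>h$ gives
$\Psi\le\eps\sqrt{2Lh}+\eps^2/h$, and we take $h=\eps^{2/3}$. For (c), integrating
over $X'$ first gives $\Psi\le L\,\E\gamma^{1+a}\le L\eps^{1+a}$.

In case (d), the event $|\eta(x,X')-t|\le h$ confines $w(X')$ to a slab of width
$2h/|w(x)|$ in the unit ball, so it has probability at most $Ch/|w(x)|$. Hence, for
every $\rho>0$,
\[
\Psi\le\eps\,\p\{|w(X)|<\rho\}^{1/2}+C\eps^2/\rho
\le C\big(\eps\rho^{(K-1)/2}+\eps^2/\rho\big).
\]
The choice $\rho=\eps^{2/(K+1)}$ gives (d). The first inequality with $\rho=\rho_0$
gives (e). The rates follow from Theorem~\ref{thm:upper} with $\delta=1/n$ and
Lemma~\ref{lem:omega}(i).

\medskip\noindent{\bf Lower bound in (d).} Take any $P$ satisfying (d) and
$\eta\le\bar\eta<1$ for which the density of $w(X)$ is bounded below by a positive
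constant near $0$. Fix a unit vector $v\in H$ and put
$c_0=\frac12\E|\langle v,w(X')\rangle|>0$. For small $\rho$, define
\[
g(x,k)=\frac{\rho\,v_k}{\eta_k(x)}\ \text{ if }|w(x)|\le c_0\rho,\qquad
g(x,k)=0\ \text{ otherwise}.
\]
This is a perturbation with $|g|\le2K\rho$ and $\|g\|^2\le C\rho^{K+1}$. It thus
belongs to $\cG_P(\eps)$ for $\rho=c\,\eps^{2/(K+1)}$, with $c>0$ small enough. When
$|w(x)|\le c_0\rho$, we have $\Delta_g=\rho\langle v,w(x')\rangle$ and
$|\eta-1/K|\le c_0\rho$. Therefore, with $t=1/K$,
\[
\E(|\Delta_g|-|\eta-t|)_+\ge c_0\rho\;\p\{|w(X)|\le c_0\rho\}
\ge c'\eps^{2K/(K+1)}.
\]
Now run the proof of Theorem~\ref{thm:local}(ii) with this $g$ and $t$. Given $S$,
the distribution $Q_\sigma$ translates part of the law of $w(X)$ by $0$ or
$\pm\rho v$. It therefore satisfies (d) with constant $2L$. It also has the same $p$
as $P$, and $1-\eta^{Q_\sigma}\ge(1-\bar\eta)/4$, so (A2) holds with a fixed constant.

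\medskip\noindent{\bf Lower bounds in (a) and (c).} Let $\mu$ be a symmetric law on
$[-1,1]$ such that $\mu([x-h,x+h])$ is of exact order $h^a$, uniformly over $x$ in
its support and $0<h\le1$. One can take a point mass if $a=0$, the uniform law if
$a=1$, and a Cantor measure of dimension $a$ otherwise. Let $K=2$ and
$\eta_1(x)=1/2+e^x/12$, so that $\eta(x,x')=1/2+e^{x+x'}/72$. Define $g$ by
\[
\eta_1(x)g(x,1)=-\eta_2(x)g(x,2)=\eps e^x/24.
\]
Then $|g|\le\eps/2$ and $\Delta_g=\eps e^{x+x'}/144$. Let $t=1/2+1/72$. On the event
$|X+X'|\le\eps/8$, we have $|\eta-t|\le\Delta_g/2$. By symmetry of $\mu$, this event
has probability at least $c\,\eps^a$. Hence
$\E(|\Delta_g|-|\eta-t|)_+\ge c'\eps^{1+a}$.

We again run the proof of Theorem~\ref{thm:local}(ii). The distributions $Q_\sigma$
multiply $e^x$ by a factor in $\{1,1\pm\eps/2\}$ that is independent of $X$. So they
satisfy \eqref{eq:margin} and (A2) with constants that depend on $a$ only. This proves
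the lower bound in (c), and the case $a=0$ covers (a).
\end{proof}

Condition (d) holds in ordinary models. An example is the multinomial logistic model
$\eta_k(x)\propto\exp\langle\theta_k,x\rangle$, when $X$ has a bounded density with
compact support and the vectors $\theta_k-\theta_K$, $k<K$, are linearly independent.
The exponent $K/(K+1)$ increases with the number of classes. The proof shows why: the
difficult pairs are those with a member whose posterior is nearly uniform, and the mass
of such points vanishes faster in higher dimension.

The noise assumption of \cite{VBC18} requires $\E|\eta(x,X')-t|^{-a}\le L$ at one
threshold $t$. If it holds at all thresholds, Markov's inequality gives
\eqref{eq:margin}. Row (c) then provides the exponent $(1+a)/2$ over the whole ROC
curve, against $(2+a)/4$ at a single point in \cite{VBC18}. Our bounds concern the
curve itself. Calibrating a threshold to a prescribed false positive rate is a
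separate estimation problem.

\section{Conclusion}
The sup norm error of {\sc Similarity TreeRank} is governed by the modulus
\eqref{eq:omega}, and the same modulus limits every learner near every distribution.
This replaces the rate $\exp(-\lambda\sqrt{\log n})$ of \cite{CV19} by rates between
$n^{-1/2}$ and $n^{-1}$, up to logarithms, which the algorithm attains without tuning
or pruning. The two sides of Theorem~\ref{thm:local} differ by a factor of order
$\log^3n/(1-\bar\eta)$, and by the term $V/n$, which affects the order only if
$\omega_P\equiv0$. We have not determined the right power of the logarithm. The lower
bound is specific to $P$ but concerns the least favorable class of dimension $V$, so
particular splitting classes may allow faster rates.

\section{Appendix}
\subsection{Proof of Lemma~\ref{lem:omega}}
Two independent uniform variables can be written as measurable functions of a single
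one. We may therefore let the perturbations in \eqref{eq:omega} depend on a second
uniform variable $\tilde T$.

(i) If $g\in\cG_P(\lambda\eps)$, then $g\,\I\{\tilde T<\lambda^{-2}\}\in\cG_P(\eps)$.
This replacement divides the expectation in \eqref{eq:omega} by exactly $\lambda^2$.

(ii) Let $g_1$ be $g\,\I\{|g|\le1/4\}$ minus its conditional mean given $(X,T)$. Then
$g_1\in\cG_P(\eps)$, and $g-g_1$ is $g\,\I\{|g|>1/4\}$ minus its conditional mean. Hence
\[
\E|\Delta_g-\Delta_{g_1}|\le\E|g-g_1|\le2\,\E\big[|g|\,\I\{|g|>1/4\}\big]\le8\eps^2.
\]
The expectation in (ii) is thus at most $\omega_P(\eps)+8\eps^2$.

(iii) Let $Q=P_g$ and $\tilde g\in\cG_Q(\eps)$. Then $h=(1+g)\tilde g$ is a
perturbation of $P$, and $\|h\|^2=\E_Q[(1+g)\tilde g^2]\le\frac32\eps^2$. Write
$\Delta_g'=\Delta_g(X',T',X)$, where $T'$ is the auxiliary feature of the second
observation. Expanding the products gives
\[
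\Delta^Q_{\tilde g}=\Delta_h+\rho_1,\qquad
\eta^Q=\eta+\Delta_g+\Delta'_g+\rho_2.
\]
Here $\rho_1$ and $\rho_2$ collect the terms in which both observations are perturbed.
By independence, $\E|\rho_1|\le\E|h|\,\E|g|\le2\eps^2$ and
$\E|\rho_2|\le(\E|g|)^2\le\eps^2$. By the triangle inequality and convexity,
\[
\big(|\Delta^Q_{\tilde g}|-|\eta^Q-t|\big)_+\le
\frac13\sum_{\Delta\in\{\Delta_h,\Delta_g,\Delta_g'\}}
\big(3|\Delta|-|\eta-t|\big)_++|\rho_1|+|\rho_2|.
\]
The perturbations $3h$ and $3g$ have norm at most $4\eps$, and $\eta$ is symmetric.
Parts (ii) and (i) now give
$\omega_Q(\eps)\le8\,\Omega_P(4\eps)+3\eps^2\le131\,\Omega_P(\eps)$. \qed

\subsection{Proof of Lemma~\ref{lem:U}}
As in \cite{CLV08}, we treat the two terms of the Hoeffding decomposition separately.
The modulus enters in the last step, where it replaces a noise condition.

Write $W=(X,Y)$, and let $\mathcal K$ be the class of kernels
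$\psi(W,W')=(Z-t)f(X,X')$, with $f\in\mathcal F$ and $t\in[0,1]$. They are symmetric
and bounded by $1$. Let
\[
h_\psi(W)=\E[\psi\mid W],\qquad
\tilde\psi(W,W')=\psi(W,W')-h_\psi(W)-h_\psi(W')+\E\psi.
\]
With $P_n$ the empirical measure of the sample,
\begin{equation}\label{eq:hoeffding}
U_n(f,t)-M[(\eta-t)f]=2(P_n-P)h_\psi
+\frac1{n(n-1)}\sum_{i\ne j}\tilde\psi(W_i,W_j).
\end{equation}
Below, $(W_i')$ is an independent copy of the sample.

\medskip\noindent{\bf Nets.} By \cite{Hau95}, for every probability measure $\nu$ and
$0<\gamma\le1$, the class $\A$ has an $L^1(\nu)$-net of radius $\gamma$ with at most
$e(V+1)(2e/\gamma)^V$ elements. A kernel in $\mathcal K$ involves at most $J+2$ sets.
Approximate each of them within $1/(2(J+2)n^2)$, and approximate $t$ within $1/(2n^2)$.
This shows that, for every probability measure, $\mathcal K$ has an $L^1$-net of radius
$n^{-2}$ and of size at most $N$, where $\log N\le CV\log^2n$. Put
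\[
q=\log\big(8N(1+\log_2n)/\delta\big),\quad\text{so that }2\le q\le Cn\eps_n^2.
\]

\noindent{\bf The degenerate term.} The decoupling inequality of \cite{dlP92} states
that the $L^q$ norm of $\sup_\psi|\sum_{i\ne j}\tilde\psi(W_i,W_j)|$ is at most $8$
times that of $\sup_\psi|\sum_{i\ne j}\tilde\psi(W_i,W_j')|$. Symmetrizing each of the
two samples in turn costs a factor $2$ each time. Thus
\[
\Big\|\sup_\psi\Big|\sum_{i\ne j}\tilde\psi(W_i,W_j)\Big|\Big\|_q\le
32\,\Big\|\sup_\psi\Big|\sum_{i\ne j}\epsilon_i\epsilon_j'\psi(W_i,W_j')\Big|\Big\|_q,
\]
where the $\epsilon_i$ and $\epsilon_j'$ are independent random signs.

Condition on both samples, and take a net for the uniform measure on the pairs
$(W_i,W_j')$, $i\ne j$. Passing to the net changes the sum by at most $1$. For a fixed
kernel, Khintchine's inequality applied twice bounds the $L^q$ norm of the sum by $qn$.
The right-hand side is therefore at most $32(1+N^{1/q}qn)\le Cqn$. By Markov's
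inequality, with probability at least $1-e^{-q}\ge1-\delta/2$, the last term of
\eqref{eq:hoeffding} is at most $Cq/n$ in absolute value for all $\psi$.

\medskip\noindent{\bf The linear term.} We use symmetrization with a quadratic offset,
in the spirit of \cite{LRS15}. For $|\lambda|\le1/8$, Jensen's inequality gives
\begin{equation}\label{eq:mgf}
\E\sup_\psi\exp\big(n\lambda(P_n-P)h_\psi-8n\lambda^2Ph_\psi^2\big)\le
\E\sup_\psi\exp\sum_{i=1}^n(x_i-y_i-8y_i^2),
\end{equation}
where $x_i=\lambda h_\psi(W_i)$ and $y_i=\lambda h_\psi(W_i')$.

Condition on the unordered pairs $\{W_i,W_i'\}$. Take a net for $\nu\otimes P$, where
$\nu$ is uniform on these $2n$ points. Passing to the net changes the $2n$ values of
$h_\psi$ by at most $2/n$ in total, and hence the exponent by at most $1/4$. For a
fixed kernel, averaging over the order within the $i$th pair produces the factor
\[
e^{-4(x_i^2+y_i^2)}\cosh\big((x_i-y_i)(1+4x_i+4y_i)\big)
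\le e^{-4(x_i^2+y_i^2)+2(x_i-y_i)^2}\le1,
\]
because $|x_i|,|y_i|\le1/8$ and $\cosh z\le e^{z^2/2}$. So \eqref{eq:mgf} is at
most $2N$.

Apply Markov's inequality for $\lambda=\pm2^{-j}$, $3\le j\le3+\log_2n$. With
probability at least $1-\delta/2$, for all these $\lambda$ and all $\psi$,
\[
|(P_n-P)h_\psi|\le8|\lambda|\,\|h_\psi\|^2+\frac q{n|\lambda|}.
\]
Choose $|\lambda|$ within a factor $2$ of $\min(1/8,\sqrt{q/n}/\|h_\psi\|)$. Together
with the bound on the degenerate term, this shows that, with probability at least
$1-\delta$, for all $f$ and $t$,
\begin{equation}\label{eq:bernstein}
\big|U_n(f,t)-M[(\eta-t)f]\big|\le C_1\big(\eps_n\|h_\psi\|+\eps_n^2\big),
\end{equation}
where $C_1\ge1$ is universal.

\medskip\noindent{\bf From the variance to the modulus.} Let $R=M[|\eta-t||f|]$ and
$\eps>0$. Write $h_\psi=\bar h+h_0$, where
\[
\bar h(x)=\E[h_\psi(W)\mid X=x]=\int(\eta(x,x')-t)f(x,x')\,\mu(dx').
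\]
Since $|\bar h|\le1$, we have $\|\bar h\|^2\le\E|\bar h|\le R$, and so
$\eps\|\bar h\|\le R+\eps^2$.

The function $h_0$ is a perturbation. If $\|h_0\|>0$, put $g=\eps h_0/\|h_0\|$. As $g$
is centered given $X$, we have $\E[g(X,Y)(Z-t)\mid X,X']=\Delta_g$. Hence, by
$|f|\le1$ and Lemma~\ref{lem:omega}(ii),
\[
\eps\|h_0\|=\E[g\,h_\psi]=\E[f\Delta_g]\le R+\E(|\Delta_g|-|\eta-t|)_+
\le R+8\,\Omega_P(\eps).
\]
In all cases, therefore, $\eps\|h_\psi\|\le2R+9\,\Omega_P(\eps)$. With
$\eps=6C_1\eps_n$, the right-hand side of \eqref{eq:bernstein} is at most
\[
\tfrac13R+\tfrac32\,\Omega_P(6C_1\eps_n)+C_1\eps_n^2.
\]
By Lemma~\ref{lem:omega}(i), this is at most $R/3+C\,\Omega_P(\eps_n)$. \qed

\end{document}
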